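# Sharp Minimax Estimation of High-Order Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax mean squared error of estimating $\mathrm F_\alpha(P)=\sum_{i=1}^S p_i^\alpha$ from $n$ samples of a distribution, and of estimating $\mathrm F_\alpha(\rho)=\operatorname{tr}(\rho^\alpha)$ from $n$ copies of a quantum state. For every real $\alpha\ge2$, every $n$ and every dimension, both risks have order $\min\{1,\alpha/n\}$. This proves a conjecture of Wang (2026), who obtained the rate for large $\alpha$ and $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$.

We also identify both risks up to a factor $1+o(1)$ whenever $n+\alpha\to\infty$, uniformly in the dimension. For $n\gg\alpha$, they are given by the worst-case Cramér–Rao variance. For large $\alpha$ and arbitrary $n$, they equal the risk of a one-parameter Poisson problem, with relative error $O(\ln\alpha/\alpha)$, and this error term is optimal. In particular, the ratio of the quantum risk to the classical risk tends to one.

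The optimal rate is attainable in linear time, by a classical algorithm for distributions and by a quantum algorithm for states.

## 1 Introduction

**Classical functional estimation.** The power sum $\mathrm F_\alpha(P)=\sum_i p_i^\alpha$ of a distribution $P=(p_1,\dots,p_S)$ determines its Rényi and Tsallis entropies. For fixed $\alpha\ge3/2$, it can be estimated with mean squared error (MSE) of order $1/n$ regardless of $S$ [JVHW15, JVHW17]. The dependence on $\alpha$ is less well understood. The analysis in [JVHW17] gives $O(\alpha^2/n)$. For large $\alpha$ and $n\gtrsim\alpha$, Wang [Wan26a] proved

$$\frac\alpha n\ \lesssim\ \text{minimax MSE}\ \lesssim\ \frac\alpha n+n^{-2/3+o(1)}. \tag{1}$$

These bounds meet for $n\lesssim\alpha^{3-o(1)}$. For very large $n$, the best upper and lower bounds differ by a factor of $\alpha$. Wang conjectured that $\alpha/n$ is always the rate, and asked for an estimator that runs efficiently on a classical computer. We consider a finer question:

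$$\textit{What is the minimax MSE, including its leading constant, as a function of }\alpha\textit{ and }n\,? \tag{$*$}$$

**Quantum functional estimation.** Estimating $\operatorname{tr}(\rho^\alpha)$ from $\rho^{\otimes n}$ contains the classical problem, with the added difficulty of an unknown eigenbasis. For fixed $\alpha>2$, $\widetilde O(1/\varepsilon^2)$ copies suffice for additive error $\varepsilon$ [CLW26]. The bounds (1) also hold for states. For $1<\alpha<2$, however, $\widetilde\Omega(\varepsilon^{-2/(\alpha-1)})$ copies are needed in large dimension [Wan26b], which is polynomially more than in the classical case. This leads to a second question:

$$\textit{How much does the unknown eigenbasis cost when }\alpha\ge2\,? \tag{$**$}$$

**Our contributions.** We answer $(*)$ up to a factor $1+o(1)$. The answer to $(**)$ is that the cost vanishes to leading order. One consequence is a sample complexity that is tight in all parameters.

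**Theorem 1.1** (Optimal sample complexity). *For every real $\alpha\ge2$, estimating $\mathrm F_\alpha(P)$ or $\mathrm F_\alpha(\rho)$ to small additive error $\varepsilon$ with small failure probability $\delta$ takes $\Theta(\alpha\varepsilon^{-2}\ln(1/\delta))$ samples.*

### 1.1 Main results

All constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal. Let $\mathcal M_S$ be the set of distributions on $S\ge2$ symbols, and let $\mathcal D_S$ be the set of states on $\mathbb C^S$. Define

$$R^{\mathrm c}=\inf_{\hat E}\sup_{P\in\mathcal M_S}\mathbb E\big(\hat E-\mathrm F_\alpha(P)\big)^2,\qquad R^{\mathrm q}=\inf_{\hat E}\sup_{\rho\in\mathcal D_S}\mathbb E\big(\hat E-\mathrm F_\alpha(\rho)\big)^2 .$$

The infima are over estimators using $n$ samples, with arbitrary joint measurements allowed in the quantum case. Restricting to diagonal states shows that $R^{\mathrm c}\le R^{\mathrm q}$.

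Two quantities describe these risks. The first is the worst-case Cramér–Rao variance

$$V_{\alpha,S}=\max_{P\in\mathcal M_S}\sigma_\alpha^2(P),\qquad \sigma_\alpha^2(P)=\alpha^2\big(\mathrm F_{2\alpha-1}(P)-\mathrm F_\alpha(P)^2\big).$$

The second is the minimax risk of estimating $e^{-\theta}$ from one Poisson variable:

$$\Phi(t)=\inf_{g:\mathbb N\to\mathbb R}\ \sup_{\theta\ge0}\ \mathbb E_{N\sim\operatorname{Poi}(t\theta)}\big(g(N)-e^{-\theta}\big)^2,\qquad t>0 .$$

**Theorem 1.2** (Sharp minimax risk, Theorem 2.1 simplified). *Let $R$ be either $R^{\mathrm c}$ or $R^{\mathrm q}$. Uniformly over $\alpha\ge2$, $n\ge1$ and $S\ge2$,*

$$R\asymp\min\Big\{1,\frac\alpha n\Big\},\qquad R=\Big(1+O\Big(\frac{\ln\alpha}\alpha\Big)\Big)\,\Phi\Big(\frac n\alpha\Big),\qquad R=(1+o(1))\frac{V_{\alpha,S}}n\ \text{ as }\ \frac n\alpha\to\infty .$$

The first statement proves the conjecture of [Wan26a]. The other two determine the risk asymptotically along every sequence with $n+\alpha\to\infty$. For example, when $\alpha$ and $n/\alpha$ are both large, the risk is $(1+o(1))\,\alpha/(2en)$ in every dimension. By the lower bound of [Wan26b], the range $\alpha\ge2$ cannot be extended to any $\alpha\in(1,2)$ for states.

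### 1.2 Techniques

#### 1.2.1 The construction of the estimators

Weak Schur sampling returns a Young diagram $\lambda$. We couple it with the histogram $h$ that would be seen by measuring in the eigenbasis of $\rho$.

**Step 1: The histogram.** The empirical estimator $\mathrm F_\alpha(h/n)$ is within $O(\alpha/n)$ of its linearization in $L_2$.

**Step 2: Orders two and three.** The low-order power sums of $\lambda$ and $h$ can be compared by applying sums of transpositions and of 3-cycles to a single word. No gap or rank assumption is needed.

**Step 3: Real orders.** The diagram $\lambda$ majorizes $h$. This lets us bound the discrepancy at every real order by the discrepancies at orders two and three.

**Step 4: Large orders.** When $\alpha$ is large, only the top eigenvalue matters. We bound the law of $n-\lambda_1$ pointwise by a Poisson law. A pointwise bound preserves relative error, even when the risk is very small.

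**Comparison with prior approaches.** The term $n^{-2/3+o(1)}$ in (1) comes from balancing the bias of a simulated block-encoding against its cost in copies. The estimator of [CLW26] truncates $\lambda$ and bounds the error row by row. We use neither device.

Several ingredients are known. Estimating a spectrum by $\lambda/n$ goes back to [ARS88, KW01]. Diagrams are compared with histograms in [ITW01, OW16, OW17]. Second moments of central elements are used in [AISW20, BOW19]. Our subtraction of columns from rows is modeled on the power sums of Vershik and Kerov [VK81].

#### 1.2.2 Lower bounds

We apply the van Trees method [GL95] along a great circle through the square root of the worst distribution. We also simulate samples from a Poisson observation. The nearly deterministic distributions in this simulation are of the kind used in [CWYZ25, Wan26a].

### 1.3 Related work

For integer $\alpha$, the shift test [EAO+02] attains the rate $\alpha/n$, and a matching sample lower bound appears in [CWYZ25]. Dasgupta, Warsi and Chatterjee [DWC26] prove Cramér–Rao efficiency of quantum U-statistics. Lahiry [Lah26] studies the asymptotic risk of spectral functionals in fixed dimension. Our bounds allow non-integer orders and are uniform in the order, the dimension and the spectrum. Rényi entropy estimation, whose cost grows with the dimension, is treated in [CW26, Wan26b].

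### 1.4 Discussion

Our results settle the first two open questions of [Wan26a]. The following remain open.

1. Is there an explicit description of $\Phi(t)$ for finite $t$?
2. What is the exact order of $R^{\mathrm q}-R^{\mathrm c}$?
3. Can a linear-time quantum estimator attain the leading constant? Ours attains only the rate.

## 2 Overview

Put $\kappa=(\alpha-2)n^{1-\alpha/2}$ if $2\le\alpha<3$, and $\kappa=0$ if $\alpha\ge3$. Then $\kappa\le1$, and maximizing over $\alpha$ gives $\kappa\le1/\ln n$ for $n\ge2$.

**Theorem 2.1** (Minimax estimation of $\mathrm F_\alpha(P)$ and $\mathrm F_\alpha(\rho)$). *Let $\alpha\ge2$ be real, let $n\ge1$ and $S\ge2$, and let $R\in\{R^{\mathrm c},R^{\mathrm q}\}$.*

1. *$R\asymp\min\{1,\alpha/n\}$.*
2. *If $n\ge\alpha$, then $R=\frac{V_{\alpha,S}}n\big(1+O(\sqrt{\alpha/n}+\kappa)\big)$.*
3. *$R=\Phi(n/\alpha)\big(1+O(\ln\alpha/\alpha)\big)$. This error term cannot be improved uniformly in $n$.*

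*Consequently, $R^{\mathrm q}/R^{\mathrm c}=1+O(1/\ln(n+\alpha))$.*

*Proof.* Lemma 3.1 gives $V_{\alpha,S}\asymp\alpha$. Part 2 then follows from Theorems 4.1 and 5.1.

For part 1, the upper bound follows from part 2 and the constant estimator $1/2$. Theorem 5.1 gives the lower bound for $n\ge C\alpha$, where $C$ is a large constant. For smaller $n$, use that $R^{\mathrm c}$ is nonincreasing in $n$.

For part 3, write $t=n/\alpha$. Theorems 4.2 and 5.2 give, for $0<M\le\alpha/4$,

$$\sqrt{\Phi(t)}-3e^{-M}\le\sqrt R\le\frac{e^{1/\alpha}}{\sqrt{1-2M/\alpha}}\sqrt{\Phi(t)}+5e^{-M}. \tag{2}$$

Fix $t$, take $\alpha=n/t$ and $M=\sqrt\alpha$, and let $n\to\infty$. Then $R\to\Phi(t)$. Parts 1 and 2 and Lemma 3.1 therefore imply

$$\Phi(t)\asymp\min\{1,1/t\},\qquad \Phi(t)=\frac{1+O(t^{-1/2})}{2et}\quad(t\ge1). \tag{3}$$

There are now three cases.

- If $\alpha<30$, the estimate in part 3 follows from part 1 and (3).
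- If $\alpha\ge30$ and $t\le\alpha^2$, take $M=2\ln\alpha$ in (2). Then $e^{-M}=\alpha^{-2}\lesssim\sqrt{\Phi(t)}/\alpha$, which gives the estimate.
- If $\alpha\ge30$ and $t>\alpha^2$, both $R$ and $\Phi(t)$ equal $(1+O(1/\alpha))/(2et)$, by part 2, Lemma 3.1 and (3).

Proposition 5.4 shows that the error term is optimal. For the ratio $R^{\mathrm q}/R^{\mathrm c}$, use part 1 together with part 3 when $n\le\alpha^2$, and with part 2 otherwise. ∎

### 2.1 Sample complexity

**Corollary 2.2.** *There is a universal $\varepsilon_0>0$ such that Theorem 1.1 holds for all $\alpha\ge2$, $S\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$.*

*Proof.* By Theorem 2.1 and Markov's inequality, $O(\alpha/\varepsilon^2)$ samples give error at most $\varepsilon$ with probability $3/4$. Take the median of $O(\ln(1/\delta))$ repetitions. The lower bound is proved in Section 5.1. ∎

### 2.2 Time efficiency

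**Classical time efficiency.** The empirical estimator attains the bound in part 2 of Theorem 2.1. After clipping to $[0,1]$, it attains part 1. It needs only a histogram and at most $n$ evaluations of a power.

**Quantum time efficiency.** Weak Schur sampling takes time $\operatorname{poly}(n,\log S)$ (see [CLW26, Remark 1.1]). Appendix A proves that the rate alone can be attained faster.

**Theorem 2.3.** *For all $\alpha\ge2$ and $n\ge1$, MSE $O(\min\{1,\alpha/n\})$ for $\mathrm F_\alpha(\rho)$ is attainable with $O(n\log S)$ two-qubit gates. If the copies arrive one at a time, $O(\log S)$ qubits of memory suffice.*

## 3 Preliminaries

### 3.1 Basic notations

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$. The Euclidean norm of a vector is $\|\cdot\|$. In the upper bounds, $P$ is the distribution or the spectrum of $\rho$, labeled so that $p_1\ge p_2\ge\cdots$, and $q=1-p_1$.

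We write $x\succeq y$ if $x$ majorizes $y$, padding with zeros when needed. In this case $y$ is obtained from $x$, up to order, by finitely many transfers that move two coordinates toward each other. Hence $\sum_i\varphi(x_i)\ge\sum_i\varphi(y_i)$ for every convex $\varphi$ [MOA11].

**Lemma 3.1.** *Let $\bar V_\alpha=\frac\alpha2\big(1-\frac1{2\alpha}\big)^{2\alpha-1}$. For $\alpha\ge2$,*

$$\Big(1-\big((2\alpha-1)(S-1)\big)^{1-\alpha}\Big)^2\,\bar V_\alpha\le V_{\alpha,S}\le\bar V_\alpha .$$

*In particular, $\alpha/13\le V_{\alpha,S}\le\alpha/2$ and $V_{\alpha,S}=\frac\alpha{2e}(1+O(1/\alpha))$.*

*Proof.* Let $z=\mathrm F_\alpha(P)^{1/\alpha}\le1$. Monotonicity of $\ell_p$ norms gives $\sigma_\alpha^2(P)\le\alpha^2z^{2\alpha-1}(1-z)\le\bar V_\alpha$.

For the lower bound, take $p_1=1-\frac1{2\alpha}$ and spread the remaining mass equally. Then $\sigma_\alpha^2(P)=\alpha^2p_1(1-p_1)(p_1^{\alpha-1}-p_2^{\alpha-1})^2$, which is the left-hand side. The last claims follow because the squared factor is at least $4/9$ and $\alpha/(2e)\le\bar V_\alpha\le\alpha/2$. ∎

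### 3.2 Weak Schur sampling

For a partition $\lambda\vdash n$, let $\lambda'$ be its conjugate and let $\dim\lambda$ be the number of its standard tableaux. Let $\Pi_\lambda$ project onto the $\lambda$-isotypic subspace of $(\mathbb C^S)^{\otimes n}$ under permutations of the factors. Weak Schur sampling is the measurement $\{\Pi_\lambda\}$ [CHW07]. We use the following standard facts. Write $s_\lambda$ for the Schur polynomial.

**Fact 3.2** (see [Sta99, Chapter 7] and [OV96]).

- **(a)** The outcome on $\rho^{\otimes n}$ has law $\Pr[\lambda]=\dim\lambda\cdot s_\lambda(P)$. Also, $\sum_{\mu\vdash k}\dim\mu\cdot s_\mu(z)=(\sum_iz_i)^k$.
- **(b)** If the word $w\in[S]^n$ has histogram $h$, then $\Pi_\lambda|w\rangle=0$ unless $\lambda\succeq h$.
- **(c)** Let $J_b=\sum_{a<b}(a\,b)$ be the Jucys–Murphy elements. For $r\ge1$, the operator $\sum_bJ_b^r$ acts on the range of $\Pi_\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)^r$.
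- **(d)** Write $\nu\prec\lambda$ if $\lambda_1\ge\nu_1\ge\lambda_2\ge\nu_2\ge\cdots$. The branching and Pieri rules state that
$$s_\lambda(z_0,z)=\sum_{\nu\prec\lambda}z_0^{|\lambda|-|\nu|}s_\nu(z),\qquad s_\mu s_{(r)}=\sum_{\nu:\ \mu\prec\nu,\ |\nu|=|\mu|+r}s_\nu .$$

**Fact 3.3** ([OW16, Theorem 1.11]). If $P_0\succeq P$, the outcomes $\lambda^0$ and $\lambda$ for these two spectra can be coupled so that $\lambda^0\succeq\lambda$ always.

### 3.3 The Poisson problem

**Fact 3.4** ([DW20, Theorem 1]). For $0\le q<1$ and every $k$,
$$\Pr[\operatorname{Bin}(n,q)=k]\le(1-q)^{-1}\Pr[\operatorname{Poi}(nq)=k].$$

Define $\Phi_M(t)$ like $\Phi(t)$, with $\theta$ restricted to $[0,M]$. Clearly $\Phi_M\le\Phi$.

**Lemma 3.5.** *The infimum defining $\Phi_M(t)$ is attained by a nonincreasing $g:\mathbb N\to[0,1]$. Moreover, $\sqrt{\Phi(t)}\le\sqrt{\Phi_M(t)}+2e^{-M}$.*

*Proof.* We may restrict $g$ to the compact convex set $[0,1]^{\mathbb N}$. The risk is jointly continuous in $(g,\theta)$ and convex in $g$. The minimax theorem [Sio58] gives a saddle point $(g,\pi)$, where $\pi$ is a prior on $[0,M]$.

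The value is positive, since zero risk would force $g(0)=e^{-\theta}$ for all $\theta\in[0,M]$. So $\pi$ is not a point mass, and every $k$ has positive marginal probability. Thus $g(k)$ is the posterior mean of $e^{-\theta}$. Passing from $k$ to $k+1$ reweights the posterior by $\theta$, which cannot increase this mean.

Let $N_\theta\sim\operatorname{Poi}(t\theta)$. For $\theta>M$, stochastic monotonicity gives

$$\|g(N_\theta)-e^{-\theta}\|_2\le\|g(N_M)\|_2+e^{-M}\le\sqrt{\Phi_M(t)}+2e^{-M}.\qquad∎$$

## 4 Upper Bounds

Let $h$ be the histogram of $n$ samples from $P$, and let $\lambda$ be the outcome of weak Schur sampling. Our first quantum estimator is

$$\hat E(\lambda)=\sum_i(\lambda_i/n)^\alpha-\sum_j(\lambda'_j/n)^\alpha .$$

**Theorem 4.1** (Pointwise bounds). *For all $\alpha\ge2$, $n\ge1$ and $P$,*

$$\|\mathrm F_\alpha(h/n)-\mathrm F_\alpha(P)\|_2\le\frac{\sigma_\alpha(P)}{\sqrt n}+\frac{6\alpha}n,\qquad \|\hat E(\lambda)-\mathrm F_\alpha(P)\|_2\le\frac{\sigma_\alpha(P)}{\sqrt n}+\frac{8\alpha}n+\frac{10\kappa}{\sqrt n}.$$

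**Theorem 4.2** (Poisson upper bound). *For $\alpha\ge2$ and $0<M\le\alpha/4$,*

$$\sqrt{R^{\mathrm q}}\le e^{1/\alpha}(1-2M/\alpha)^{-1/2}\sqrt{\Phi(n/\alpha)}+5e^{-M}.$$

### 4.1 The empirical estimator

We prove the first inequality of Theorem 4.1. Let $w_1,\dots,w_n$ be the samples and put $y=h/n$. Write

$$\mathrm F_\alpha(y)-\mathrm F_\alpha(P)=\alpha\sum_ip_i^{\alpha-1}(y_i-p_i)+\sum_iD_i,\qquad D_i=y_i^\alpha-p_i^\alpha-\alpha p_i^{\alpha-1}(y_i-p_i).$$

The linear term has mean zero and variance $\sigma_\alpha^2(P)/n$. It remains to show that $\|\sum_iD_i\|_2\le6\alpha/n$.

For $0\le b<a\le1$, convexity of $z^{\alpha-1}$ gives

$$\frac{a^{\alpha-1}-b^{\alpha-1}}{a-b}\le\frac{1-b^{\alpha-1}}{1-b}\le\frac1{1-b}.$$

Hence, with $0/0$ read as $0$,

$$0\le D_i\le\alpha(y_i^{\alpha-1}-p_i^{\alpha-1})(y_i-p_i)\le\frac{\alpha(y_i-p_i)^2}{1-\min\{y_i,p_i\}}. \tag{4}$$

**Case 1: $i\ge2$.** Here $p_i\le1/2$, so $\sum_{i\ge2}D_i\le2\alpha\|y-P\|^2$. Let $e_i$ be the standard basis vectors. The vectors $\xi_a=e_{w_a}-P$ are independent and centered, with $\|\xi_a\|^2\le2$ and $\mathbb E\|\xi_a\|^2\le1$. Therefore

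$$\mathbb E\Big\|\sum_a\xi_a\Big\|^4=n\,\mathbb E\|\xi_1\|^4+n(n-1)\Big((\mathbb E\|\xi_1\|^2)^2+2\,\mathbb E\langle\xi_1,\xi_2\rangle^2\Big)\le3n^2 .$$

This gives $\|\sum_{i\ge2}D_i\|_2\le2\sqrt3\,\alpha/n$.

**Case 2: $i=1$.** Let $X=n-h_1\sim\operatorname{Bin}(n,q)$ and $m=nq$. By (4),

$$D_1\le\frac\alpha n\cdot\frac{(X-m)^2}{\max\{X,m\}}.$$

If $m\ge1$, the last fraction has second moment at most $(3m^2+m)/m^2\le4$. If $m<1$, the fraction is at most $|X-m|$, whose second moment is at most $1$. Thus $\|D_1\|_2\le2\alpha/n$.

Since $2+2\sqrt3<6$, the inequality follows. ∎

### 4.2 Coupling the diagram with the histogram

Draw $w\sim P^n$, and let $|w\rangle$ be the corresponding product of eigenvectors of $\rho$. Given $w$, draw $\lambda$ with probability $\langle w|\Pi_\lambda|w\rangle$. The marginal of $\lambda$ is $\operatorname{tr}(\Pi_\lambda\rho^{\otimes n})$, as required. This coupling is used only in the analysis.

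Put $x=\lambda/n$, $x'=\lambda'/n$ and $y=h/n$, where $h$ is the histogram of $w$. By Fact 3.2(b), $x\succeq y$. Define

$$\Delta_\alpha=\mathrm F_\alpha(x)-\mathrm F_\alpha(x')-\mathrm F_\alpha(y),\qquad W=\mathrm F_3(x)-\mathrm F_3(y)+\mathrm F_3(x')\ge0 .$$

**Lemma 4.3.** *$\|\Delta_2\|_2\le\sqrt3/n$ and $\|W\|_2\le4/n$.*

*Proof.* We condition on $w$ throughout. For every real function $\varphi$ of the diagram,

$$\mathbb E[\varphi(\lambda)^2\mid w]=\Big\|\sum_\lambda\varphi(\lambda)\Pi_\lambda|w\rangle\Big\|^2 .$$

**Order two.** Let $T=\sum_bJ_b$ be the sum of all transpositions. Its eigenvalue on $\lambda$ is $\sum_{(i,j)\in\lambda}(j-i)=\frac12(\sum_i\lambda_i^2-\sum_j\lambda_j'^2)$. Separating the transpositions that fix $w$, we get

$$\Big(2T-\sum_ih_i^2\Big)|w\rangle=-n|w\rangle+2\sum_{a<b:\,w_a\ne w_b}|(a\,b)w\rangle .$$

The words on the right are distinct. So $\mathbb E[(n^2\Delta_2)^2\mid w]\le n^2+4\binom n2\le3n^2$.

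**Order three.** Let $C$ be the sum of all 3-cycles. Since $\sum_bJ_b^2=\binom n2+C$, its eigenvalue is $c(\lambda)=\sum_{(i,j)\in\lambda}(j-i)^2-\binom n2$. Expand $(j-i)^2=((j-\frac12)-(i-\frac12))^2$ and use $\sum_{j\le\ell}(j-\frac12)^2=\ell^3/3-\ell/12$ to obtain

$$\sum_{(i,j)\in\lambda}(j-i)^2=\frac13\Big(\sum_i\lambda_i^3+\sum_j\lambda_j'^3\Big)-\frac n6-2\sum_{(i,j)\in\lambda}(i-\tfrac12)(j-\tfrac12).$$

The last sum equals

$$\frac14\sum_i(2i-1)\lambda_i^2=\frac14\sum_{i,k}\min\{\lambda_i,\lambda_k\}^2\le\frac14\sum_{i,k}\lambda_i\lambda_k=\frac{n^2}4 .$$

Hence $\sum_i\lambda_i^3+\sum_j\lambda_j'^3\le3c(\lambda)+3n^2$.

Exactly $c_0=\frac13\sum_ih_i(h_i-1)(h_i-2)$ of the 3-cycles fix $w$, and $3c_0\le\sum_ih_i^3$. With $Z=c(\lambda)-c_0$, it follows that

$$0\le n^3W\le3n^2+3Z. \tag{5}$$

The vector $(C-c_0)|w\rangle$ is orthogonal to $|w\rangle$, so $\mathbb E[Z\mid w]=0$. It involves two kinds of words.

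- A word $(a\,b)w$ with $w_a\ne w_b$ arises once for each third position holding the letter $w_a$ or $w_b$. Its coefficient is at most $n-2$.
- A word obtained by cycling three different letters has coefficient $1$.

Therefore $\mathbb E[Z^2\mid w]\le\binom n2(n-2)^2+2\binom n3\le n^4/2$. By (5), $\mathbb E[(n^3W)^2\mid w]\le9n^4+\frac92n^4<16n^4$. ∎

### 4.3 All real orders

Since $\Delta_\alpha=\hat E(\lambda)-\mathrm F_\alpha(h/n)$, the next proposition and Section 4.1 complete the proof of Theorem 4.1.

**Proposition 4.4.** *For $\alpha\ge2$, $\|\Delta_\alpha\|_2\le2\alpha/n+10\kappa/\sqrt n$.*

The proof uses one inequality about majorization.

**Lemma 4.5.** *If $\alpha\ge3$ and $x\succeq y$ are probability vectors, then*

$$0\le\mathrm F_\alpha(x)-\mathrm F_\alpha(y)\le\frac\alpha3\big(\mathrm F_3(x)-\mathrm F_3(y)\big).$$

*Proof of Proposition 4.4.* **Case 1: $\alpha\ge3$.** Lemma 4.5 and $\mathrm F_\alpha(x')\le\mathrm F_3(x')$ give $|\Delta_\alpha|\le\alpha W/3$. Now apply Lemma 4.3.

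**Case 2: $\alpha=2+\eta$ with $0\le\eta<1$.** For $s\in[0,1]$, define

$$A(s)=\sum_i(x_i-s)_+-\sum_i(y_i-s)_+,\qquad B(s)=\sum_j(x'_j-s)_+ .$$

Both lie in $[0,1]$, where $A\ge0$ follows from $x\succeq y$. For $z\in[0,1]$ and $\beta\ge2$, we have $z^\beta=\beta(\beta-1)\int_0^1s^{\beta-2}(z-s)_+\,ds$. Thus

$$\Delta_\alpha=\alpha(\alpha-1)\int_0^1s^\eta(A-B)\,ds,\qquad \Delta_2=2\int_0^1(A-B)\,ds,\qquad W=6\int_0^1s(A+B)\,ds .$$

Set $s_0=n^{-1/2}$ and write $s^\eta=s_0^\eta\big(1+[(s/s_0)^\eta-1]\big)$. For $s\ge s_0$, the square bracket is at most $\eta s/s_0$ in absolute value, and we use $|A-B|\le A+B$. For $s<s_0$, it is at most $\eta\ln(s_0/s)$ in absolute value, and we use $|A-B|\le1$. This yields

$$|\Delta_\alpha|\le\alpha(\alpha-1)\,s_0^\eta\Big(\frac{|\Delta_2|}2+\frac{\eta W}{6s_0}+\eta s_0\Big).$$

Since $\alpha(\alpha-1)\le2\alpha\le6$, Lemma 4.3 gives $\|\Delta_\alpha\|_2\le\sqrt3\,\alpha/n+10\eta s_0^{1+\eta}$. Finally, $\eta s_0^\eta=\kappa$. ∎

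*Proof of Lemma 4.5.* The first inequality is convexity. For the second, it suffices that $\mathrm F_3/3-\mathrm F_\alpha/\alpha$ does not increase when two coordinates move toward each other. Differentiating, we need

$$a^{\alpha-1}-b^{\alpha-1}\le a^2-b^2\qquad\text{for }a\ge b\ge0,\ a+b\le1 .$$

The function $u^{\alpha-1}-(1-u)^{\alpha-1}$ is convex on $[\frac12,1]$ because $\alpha\ge3$. It therefore lies below its chord $2u-1$. For $a+b>0$, taking $u=a/(a+b)$ gives $a^{\alpha-1}-b^{\alpha-1}\le(a+b)^{\alpha-2}(a-b)\le a^2-b^2$. ∎

### 4.4 An estimator based on the first row

Let $K=n-\lambda_1$ be the number of boxes below the first row.

**Lemma 4.6.** *If $q<1/2$, then $\Pr[K=k]\le(1-2q)^{-1}\Pr[\operatorname{Poi}(nq)=k]$ for every $k$.*

*Proof of Theorem 4.2.* Let $t=n/\alpha$, and take the nonincreasing $g$ from Lemma 3.5. Put $q_0=M/\alpha\le1/4$ and $r_0=(\Phi(t)/(1-2q_0))^{1/2}$. We first show that every spectrum satisfies

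$$\|g(K)-e^{-\alpha q}\|_2\le r_0+2e^{-M}. \tag{6}$$

If $q\le q_0$, apply Lemma 4.6 with $\theta=\alpha q\le M$, noting that $nq=t\theta$. The left side of (6) is then at most $r_0$.

If $q>q_0$, the spectrum $(1-q_0,q_0,0,\dots)$ majorizes $P$. Let $K_0$ be its count. By Fact 3.3, we may couple the counts so that $K\ge K_0$. The preceding case gives

$$\|g(K)-e^{-\alpha q}\|_2\le\|g(K_0)\|_2+e^{-M}\le r_0+2e^{-M}.$$

Now define $\psi(z)=(1+\alpha^{-1}\ln z)_+^\alpha$ on $[0,1]$, with $\psi(0)=0$. Our estimator is $\psi(g(K))$. We have $\psi(e^{-\alpha q})=p_1^\alpha$. For $u\in[0,1]$, the derivative $\psi'(e^{-\alpha u})=(1-u)^{\alpha-1}e^{\alpha u}$ is largest at $u=1/\alpha$, where it is at most $e^{1/\alpha}$. So $\psi$ is $e^{1/\alpha}$-Lipschitz.

Since $p_i\le1/2$ for $i\ge2$, we also have $0\le\mathrm F_\alpha(P)-p_1^\alpha\le2^{1-\alpha}\le e^{-\alpha/4}\le e^{-M}$. Together with (6),

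$$\|\psi(g(K))-\mathrm F_\alpha(P)\|_2\le e^{1/\alpha}(r_0+2e^{-M})+e^{-M}\le e^{1/\alpha}r_0+5e^{-M}.\qquad∎$$

*Proof of Lemma 4.6.* Write $\lambda=(n-k,\mu)$ with $\mu\vdash k$, and let $P'=(p_2,\dots,p_S)$. A standard tableau of shape $\lambda$ is determined by the set of entries below its first row and their relative order. Hence $\dim\lambda\le\binom nk\dim\mu$.

Every $\nu\prec\lambda$ satisfies $\mu\prec\nu$. By Fact 3.2(d) and $s_{(r)}(P')\le q^r$,

$$s_\lambda(P)\le\sum_{\nu:\,\mu\prec\nu}p_1^{n-|\nu|}s_\nu(P')=p_1^{n-k}s_\mu(P')\sum_{r\ge0}\frac{s_{(r)}(P')}{p_1^r}\le\frac{1-q}{1-2q}\,p_1^{n-k}s_\mu(P').$$

Summing over $\mu$ with Fact 3.2(a) gives $\Pr[K=k]\le\frac{1-q}{1-2q}\binom nk(1-q)^{n-k}q^k$. Fact 3.4 finishes the proof. ∎

## 5 Lower Bounds

**Theorem 5.1.** *For $\alpha\ge2$ and $n\ge\alpha$, $R^{\mathrm c}\ge\frac{V_{\alpha,S}}n\big(1-O(\sqrt{\alpha/n})\big)$.*

**Theorem 5.2.** *For $\alpha\ge2$ and $0<M\le\alpha/4$, $\sqrt{R^{\mathrm c}}\ge\sqrt{\Phi(n/\alpha)}-3e^{-M}$.*

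Write $V=V_{\alpha,S}$. Theorem 5.1 and the sample lower bound use the same family of distributions.

**Lemma 5.3.** *There are orthonormal $u,v\in\mathbb R^S$ with the following property. Let $\gamma(s)=u\cos s+v\sin s$, let $P_s=(\gamma_i(s)^2)_i$, and let $f(s)=\mathrm F_\alpha(P_s)$. Then $f'(s)\ge2\sqrt V(1-C_0\alpha s^2)$ for all $s$, where $C_0$ is universal.*

*Proof.* Consider $G(z)=\sum_i|z_i|^{2\alpha}$ on the unit sphere. Its tangential gradient has coordinates $2\alpha z_i(|z_i|^{2\alpha-2}-G(z))$, so its norm is $2\sigma_\alpha((z_i^2)_i)$. Choose $u$ where this norm is largest, and let $v$ be the unit vector along the tangential gradient at $u$. Then $f'(0)=2\sqrt V=\max f'$, so $f''(0)=0$.

Write $\gamma_i(s)=r_i\cos(s-s_i)$, where $r_i^2=u_i^2+v_i^2\le1$ and $\sum_ir_i^2=2$. With $m=2\alpha\ge4$,

$$\Big|\frac{d^3}{ds^3}|\cos s|^m\Big|\le m^3|\cos s|^{m-3}|\sin s|^3+3m^2|\cos s|^{m-1}|\sin s|\lesssim m^{3/2}.$$

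The last step uses $|\cos s|^{m-3}\le e^{-m\sin^2s/8}$. Since $\sum_ir_i^m\le2$, we get $|f'''|\lesssim\alpha^{3/2}\lesssim\alpha\sqrt V$. Taylor's theorem applied to $f'$ proves the lemma. ∎

### 5.1 Sample complexity lower bounds

We prove the lower bound in Corollary 2.2. For $\alpha\ge4$, it is already in [Wan26a].

Take $s=3\varepsilon/\sqrt V$. If $\varepsilon_0$ is small enough, then $s\le1$ and $C_0\alpha s^2\le1/2$, so $f(s)-f(0)\ge3\varepsilon$. An estimator with error at most $\varepsilon$ therefore distinguishes $P_0$ from $P_s$.

The Hellinger affinity of these distributions is at least $\langle\gamma(0),\gamma(s)\rangle=\cos s\ge e^{-s^2}$. By Le Cam's inequality, the two error probabilities of any test sum to at least $\frac12e^{-2ns^2}$. Hence

$$n\ge\frac{V}{18\varepsilon^2}\ln\frac1{4\delta}\gtrsim\frac{\alpha}{\varepsilon^2}\ln\frac1\delta.\qquad∎$$

### 5.2 MSE lower bounds

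*Proof of Theorem 5.1.* We use the van Trees argument in a form that allows zero probabilities. By Jensen's inequality, we may assume the estimator is deterministic. View it as a diagonal matrix $E$ on $(\mathbb R^S)^{\otimes n}$. Its MSE at $P_s$ is $\|(E-f(s))\gamma(s)^{\otimes n}\|^2$. Let $R$ be its maximum MSE.

On $[-b,b]$, put $\chi(s)=b^{-1/2}\cos(\pi s/2b)$ and $\Psi(s)=\chi(s)\gamma(s)^{\otimes n}$. Then $\int\chi^2=1$. Since $\gamma$ and $\gamma'$ are orthonormal, $\int\|\Psi'\|^2=n+\pi^2/(4b^2)$.

The function $\langle\Psi,(E-f)\Psi\rangle$ vanishes at $\pm b$. Integrating its derivative and applying Cauchy–Schwarz gives

$$\int\chi^2f'=2\int\langle\Psi',(E-f)\Psi\rangle\le2\sqrt{R\Big(n+\frac{\pi^2}{4b^2}\Big)} .$$

By Lemma 5.3, the left side is at least $2\sqrt V(1-C_0\alpha b^2)$. Choose $b=(\alpha n)^{-1/4}$, so that $\alpha b^2=1/(nb^2)=\sqrt{\alpha/n}$. The theorem follows. ∎

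*Proof of Theorem 5.2.* Let $t=n/\alpha$ and $\theta\in[0,M]$. Given $N\sim\operatorname{Poi}(t\theta)$, throw $N$ balls independently and uniformly into $n$ bins. Record symbol $1$ for an empty bin and symbol $2$ otherwise. This produces $n$ independent samples from $Q_\theta=(e^{-\theta/\alpha},1-e^{-\theta/\alpha},0,\dots)$. Moreover,

$$0\le\mathrm F_\alpha(Q_\theta)-e^{-\theta}\le(\theta/\alpha)^\alpha\le4^{-\alpha}\le e^{-M}.$$

Any estimator of $\mathrm F_\alpha$ thus gives an estimator of $e^{-\theta}$ from $N$, and averaging over the throws does not increase its risk. So $\sqrt{\Phi_M(t)}\le\sqrt{R^{\mathrm c}}+e^{-M}$. Apply Lemma 3.5. ∎

### 5.3 Optimality of the error term

**Proposition 5.4.** *For $n=1$ and all sufficiently large $\alpha$, $R^{\mathrm c}-\Phi(1/\alpha)\gtrsim\ln\alpha/\alpha$.*

*Proof.* One sample from $(\frac12,\frac12)$ has the same law as one sample from a uniformly chosen point mass on two symbols. The functional equals $2^{1-\alpha}$ in the first case and $1$ in the second. Hence $R^{\mathrm c}\ge\frac14(1-2^{1-\alpha})^2$.

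Let $t=1/\alpha$ and $\tau=\ln\alpha/(16\alpha)$. Use the estimator with $g(0)=\frac12+\tau$ and $g(k)=0$ for $k\ge1$. Its risk is at most $e^{-t\theta}(\frac12+\tau-e^{-\theta})^2+t$.

If $\theta\le\frac12\ln\alpha$, then $e^{-\theta}\ge2\tau$ for large $\alpha$, and the first term is at most $(\frac12-\tau)^2$. Otherwise, it is at most $e^{-8\tau}(\frac12+\tau)^2\le\frac14e^{-4\tau}$. Therefore $\Phi(1/\alpha)\le\frac14-\tau+O(1/\alpha)$, which proves the claim. ∎

## A Proof of Theorem 2.3

As in [Wan26a], we obtain most of the exponent from a shift test. For the remaining factor, we combine a Fourier series (cf. [WZW23]), partial swaps [LMR14] randomized to remove bias (cf. [WKHY25]), and multilevel sampling [Gil08].

Write $\alpha=k+\beta$ with an integer $k\ge1$ and $1\le\beta<2$.

**Step 1: A Fourier series.** Let $b_j=2\int_0^1(z^\beta-z)\sin(\pi jz)\,dz$. These coefficients vanish if $\beta=1$. For $\beta>1$, integrating by parts twice gives

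$$b_j=-\frac{2\beta(\beta-1)}{\pi^2j^2}\int_0^1z^{\beta-2}\sin(\pi jz)\,dz .$$

Because $z^{\beta-2}$ decreases, the integral is bounded in absolute value by its part over $[0,1/j]$. That part is at most $\pi j^{1-\beta}/\beta$. Hence

$$\sum_jj|b_j|\le\frac2\pi(\beta-1)\sum_jj^{-\beta}\le\frac{2\beta}\pi<2 .$$

The sine series therefore converges uniformly to $z^\beta-z$, and

$$\mathrm F_\alpha(\rho)=\operatorname{tr}(\rho^{k+1})+\sum_{j\ge1}b_j\operatorname{tr}\big(\rho^k\sin(\pi j\rho)\big).$$

**Step 2: One frequency.** Given $\omega>0$, draw $m\sim\operatorname{Poi}(\omega^2)$ and put $\tau=\arctan(1/\omega)$. Let the unitary $U$ act between a first copy of $\rho$ and a sequence of fresh copies. It applies $\mathrm{SWAP}$ to each of the first $k-1$ fresh copies, and $e^{i\tau\,\mathrm{SWAP}}$ to each of the next $m$.

For $A$ commuting with $\rho$, we have $\operatorname{tr}_2(\mathrm{SWAP}(A\otimes\rho))=\rho A$. Tracing out the fresh copies in turn gives

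$$\operatorname{tr}(U\rho^{\otimes(k+m)})=\operatorname{tr}\big(\rho^k(\cos\tau+i\sin\tau\,\rho)^m\big).$$

A Hadamard test returns a random sign whose mean is the imaginary part of this number. Multiply the sign by $(\cos\tau)^{-m}$ and call the result $Y_\omega$. The identity $\mathbb Ez^m=e^{\omega^2(z-1)}$ yields

$$\mathbb EY_\omega=\operatorname{tr}(\rho^k\sin(\omega\rho)),\qquad \mathbb EY_\omega^2=e .$$

Each controlled swap or partial swap costs $O(\log S)$ gates, after which the fresh copy is discarded.

**Step 3: Allocating the copies.** Let $r=\lfloor n/(136\alpha)\rfloor$. If $r=0$, output $1/2$. Otherwise choose $L$ with $4^L\le r<4^{L+1}$. For $0\le\ell\le L$, put

$$I_\ell=\{j:2^\ell\le j<2^{\ell+1}\},\qquad a_\ell=\sum_{j\in I_\ell}|b_j|,\qquad r_\ell=\lceil r2^{-\ell}a_\ell\rceil .$$

By Step 1, $\sum_\ell2^\ell a_\ell\le2$.

For each level with $a_\ell>0$, average $r_\ell$ independent runs. A run draws $j\in I_\ell$ with probability $|b_j|/a_\ell$ and returns $a_\ell\operatorname{sgn}(b_j)Y_{\pi j}$. Add these averages to the average of $r$ shift tests for $\operatorname{tr}(\rho^{k+1})$.

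The variance is at most $1/r+e\sum_\ell a_\ell^2/r_\ell\le(1+2e)/r$. The bias is at most $\sum_{j\ge2^{L+1}}|b_j|\le2/\sqrt r$. So the MSE is at most $11/r$.

**Step 4: Enforcing the budget.** There are at most $r+2r+(L+1)\le4r$ runs. Apart from its partial swaps, each run uses at most $\alpha$ copies. Given the chosen frequencies, the total number of partial swaps is Poisson with mean at most

$$4\pi^2\sum_\ell4^\ell r_\ell\le4\pi^2\Big(2r+\frac{4r}3\Big)\le132r .$$

By Chebyshev's inequality, this number exceeds $264r$ with probability at most $1/r$. Draw all the classical randomness first, and output $1/2$ if that event occurs.

The resulting estimator uses at most $4\alpha r+264r\le n$ copies, $O(n\log S)$ gates and $O(\log S)$ qubits of memory. Its MSE is at most $12/r\lesssim\alpha/n$. ∎
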